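\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\fO}{\mathcal{O}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\cin}{in}
\DeclareMathOperator{\cout}{out}
\DeclareMathOperator{\val}{val}

\title{Faster exact algorithms for optimal discretization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{optimal discretization problem} we are given $n$ red and blue points in the plane, and we look for the fewest axis-parallel lines that leave no cell with points of both colors. Kozma and Tan [IPEC 2026] broke the $2^n$ barrier for this problem with a running time of $\fO(1.9602^n)$. For \emph{point separation}, where every point must get its own cell, they obtained $\fO(1.8899^n)$.

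We solve both problems deterministically in time $2^{n/3+o(n)}\subseteq\fO(1.26^n)$ with exponential space, and in time $2^{3n/7+o(n)}\subseteq\fO(1.346^n)$ with polynomial space. The algorithms work for any number of colors, and points may share coordinates. We also observe that, with shared coordinates allowed, neither problem can be solved in time $2^{o(n)}$ unless the Exponential Time Hypothesis fails.
\end{abstract}

\section{Introduction}

This paper concerns two problems about splitting a planar point set with axis-parallel lines. In \emph{optimal discretization}, the input is a set $R$ of red points and a disjoint set $B$ of blue points, $n$ in total. We must choose as few horizontal and vertical lines as possible, none through an input point, so that no cell of the resulting grid contains both colors.

The name comes from machine learning. The coordinates are two numerical features, the colors are class labels, and the lines are thresholds at which the features can be rounded without confusing the classes; see~\cite{KMMPS} for background.

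The problem is NP-hard~\cite{CN} and APX-hard, and it has a polynomial-time $2$-approximation~\cite{CDKW}. Bonnet, Giannopoulos, and Lampis~\cite{BGL} solved it in time $9^{\min\{|R|,|B|\}}n^{\fO(1)}$. Kratsch, Masa\v{r}\'ik, Muzi, Pilipczuk, and Sorge~\cite{KMMPS} solved it in time $2^{\fO(k^2\log k)}n^{\fO(1)}$, where $k$ is the number of lines.

In terms of $n$ alone, the starting point is a $2^nn^{\fO(1)}$-time algorithm that tries all sets of horizontal lines and completes each one greedily. Kozma and Tan~\cite{KT} showed that it suffices to guess at most $0.4n$ lines of one orientation. This gives time $\fO(1.9602^n)$ with polynomial space, the best previous bound that we know of. They asked for further improvements, and our main result is the following.

\begin{theorem}\label{thm:main}
Optimal discretization can be solved deterministically
\begin{enumerate}
\item[(a)] in time $2^{n/3+\fO(n^{2/3}\log n)}\subseteq\fO(1.26^n)$, using exponential space;
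\item[(b)] in time $2^{3n/7+\fO(n^{2/3}\log n)}\subseteq\fO(1.346^n)$, using polynomial space.
\end{enumerate}
\end{theorem}

The second problem, \emph{point separation}, requires all $n$ points to lie in different cells. It is also APX-hard~\cite{CDKW}, and Kozma and Tan solved it in time $\fO(1.8899^n)$. It can be viewed as discretization with $n$ colors, where each cell may contain only one color.

\begin{theorem}\label{thm:sep}
Both bounds of Theorem~\ref{thm:main} hold for discretization with any number of colors, and in particular for point separation.
\end{theorem}

The existence of a $2^{o(n)}$-time algorithm is left open in~\cite{KT}. We rule it out under the Exponential Time Hypothesis (ETH). The reduction is routine, and the conclusion may well be implicit in earlier hardness proofs such as~\cite{CDKW}.

\begin{theorem}\label{thm:eth}
Assuming ETH, neither optimal discretization nor point separation can be solved in time $2^{o(n)}$ on inputs whose points may share coordinates.
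\end{theorem}

\paragraph{Further related work.}
Several of our ingredients have relatives elsewhere. Guessing how a solution is distributed over vertical strips is used for permutation pattern matching by Berendsohn, Kozma, and Marx~\cite{BKM}, following Cygan, Kowalik, and Soca{\l}a~\cite{CKS}. Our baseline algorithm locates lines only up to a pair of adjacent positions, which resembles the pattern matching algorithm of Gawrychowski and Rzepecki~\cite{GR}.

Dynamic programming along a sequence of small separators is a standard tool in exponential algorithms~\cite{FH,FK}; see Gaspers~\cite{Gas} for a recent construction of such sequences in sparse graphs by random sweeps. Saving space by recursive halving is also classical~\cite{GS}. Our contribution is a notion of separator for discretization that costs one bit per element, together with bounds on the size of these separators.

\paragraph{Overview of our approach.}
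Kozma and Tan show that their constant $0.4$ cannot be lowered below $0.3$, and $\binom{n}{0.3n}$ already grows faster than $1.84^n$. We therefore avoid guessing the lines of one orientation.

We first guess only $o(n)$ lines. They split the input into small \emph{groups} that interact through horizontal lines alone. Now divide the groups into two sides, and cut the $y$-axis at input points into \emph{zones}, so that the points strictly inside any zone belong to one side. That side may place the lines within the zone. The other side only needs to know whether the zone contains a line.

Our main structural fact is that, if the groups are processed in random order, then about $n/3$ zones suffice at every moment to keep processed and unprocessed groups apart. This holds however the groups interleave along the $y$-axis. The result is a dynamic program with $2^{n/3+o(n)}$ states.

\section{Algorithm for optimal discretization}\label{sec:disc}

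The input consists of $n\ge3$ distinct colored points. As in~\cite{KT}, two points of different colors form a \emph{colorful pair}. A \emph{solution} is a set of axis-parallel lines that avoids the points and separates every colorful pair. Our algorithms and their proofs never use that there are only two colors.

It is enough to consider \emph{candidate} lines, which lie midway between two consecutive distinct $x$-coordinates or $y$-coordinates. We sort the points by $y$-coordinate, breaking ties arbitrarily, and identify them with $[n]=\{1,\dots,n\}$ in this order.

For $i\in[n-1]$, \emph{gap} $i$ is the position between points $i$ and $i+1$. Its weight $w(i)$ is $1$ if these points have different $y$-coordinates, and $\infty$ otherwise. The total weight of a set $H$ of gaps is denoted by $w(H)$. We say that $H$ \emph{separates} points $a<b$ if it meets $\{a,\dots,b-1\}$. Sets of gaps of finite weight correspond to sets of horizontal candidate lines, and for these sets the definition agrees with geometric separation.

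\paragraph{Splitting into groups.}
Let $L=\lceil n^{1/3}\rceil$. A \emph{grouped instance} consists of a partition of $[n]$ into $m=\fO(n/L)$ nonempty \emph{groups} of size at most $L$, and of a function $c_G$ for each group $G$. This function assigns to every set $H$ of gaps a value in $\{0,\dots,L\}\cup\{\infty\}$. The value is computable in polynomial time, and it \emph{depends only on which pairs of points of $G$ are separated by $H$}. The task is to minimize
\[
\cost(H)=w(H)+\sum_G c_G(H)\qquad\text{over all }H\subseteq[n-1].
\]

\begin{lemma}\label{lem:groups}
An optimal solution can be found by solving $n^{\fO(n/L)}$ grouped instances one after another. The additional work takes time $n^{\fO(n/L)}$ and polynomial space.
\end{lemma}

\begin{proof}
We enumerate all pairs $(H_0,V_0)$ of a set of at most $n/L$ horizontal candidate lines and a set of at most $2n/L$ vertical candidate lines. The lines of $V_0$ cut the plane into vertical strips. A strip is \emph{narrow} if it contains at most $L$ points, and \emph{wide} otherwise.

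The points of a narrow strip form one group. The points of a wide strip are listed in increasing order and cut into groups of $L$ consecutive points, the last of which may be smaller. The last point of such a group and the first point of the next group in the same strip form a \emph{boundary pair}. There are at most $3n/L+1$ groups and at most $n/L$ boundary pairs. We discard $(H_0,V_0)$ unless $H_0$ separates all colorful boundary pairs.

For the group $G$ of a narrow strip, let $c_G(H)$ be the least number of vertical lines that separate all colorful pairs of $G$ left unseparated by $H\cup H_0$, or $\infty$ if this is impossible. This is an interval hitting problem, which the usual greedy algorithm solves in polynomial time (as in~\cite{KT}). For a group $G$ in a wide strip, let $c_G(H)=0$ if $H\cup H_0$ separates all colorful pairs of $G$, and $c_G(H)=\infty$ otherwise. This defines a grouped instance.

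We claim that the optimal number of lines is the minimum of $|H_0|+|V_0|+\cost(H)$ over all retained pairs $(H_0,V_0)$ and all $H$.

First, let $\cost(H)$ be finite. Take the lines of $H\cup H_0$ and $V_0$, together with the greedy vertical lines of the narrow strips. These are at most $|H_0|+|V_0|+\cost(H)$ lines, and we can compute them in polynomial time. They separate every colorful pair that lies in two different strips or in one narrow strip. Consider a colorful pair $a<b$ in a wide strip. The list of that strip contains two consecutive points $a',b'$ of different colors with $a\le a'<b'\le b$. They lie in one group or form a boundary pair. In both cases some gap of $H\cup H_0$ separates them, and this gap also separates $a$ and $b$. So we have a solution.

Conversely, take an optimal solution with horizontal candidate lines $H^*$ and vertical candidate lines $V^*$. Sort the points by $x$-coordinate and select those of rank $L,2L,3L,\dots$. For each selected point, put into $V_0$ the nearest line of $V^*$ on its left and the nearest on its right, where they exist. Then $|V_0|\le2n/L$. Every wide strip contains a selected point, so no line of $V^*$ passes through its interior. Hence $H^*$ separates all colorful pairs within each wide strip. Form $H_0$ by taking one separating line of $H^*$ for each colorful boundary pair, and let $H=H^*\setminus H_0$.

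The pair $(H_0,V_0)$ is retained, and $c_G(H)=0$ for all groups in wide strips. For a narrow strip, $c_G(H)$ is at most the number of lines of $V^*$ in its interior. Therefore $|H_0|+|V_0|+\cost(H)\le|H^*|+|V^*|$, which proves the claim and the lemma.
\end{proof}

From now on we work with one grouped instance. A \emph{marker set} is a set of points $S$ with $\{1,n\}\subseteq S\subseteq[n]$. Two consecutive markers $s<s'$ define a \emph{zone}, which is the set of gaps $\{s,\dots,s'-1\}$. The \emph{inner points} of this zone are $s+1,\dots,s'-1$. The zones partition the gaps. The \emph{signature} of a set $H$ of gaps, with respect to $S$, is the set of zones that $H$ meets. There are $2^{|S|-1}$ signatures.

\begin{observation}\label{obs:local}
Let $G$ be a group. If $H$ and $H'$ have the same signature and agree on every zone with an inner point in $G$, then $c_G(H)=c_G(H')$.
\end{observation}

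\begin{proof}
Let $a<b$ be points of $G$, let $I=\{a,\dots,b-1\}$, and let $Z$ be a zone. If $a$ or $b$ is an inner point of $Z$, then $H\cap Z=H'\cap Z$. Otherwise, $Z$ is contained in $I$ or disjoint from it. In both cases, $H$ meets $Z\cap I$ if and only if $H'$ does. Hence $H$ and $H'$ separate the same pairs of $G$.
\end{proof}

\paragraph{Baseline algorithm.}
Observation~\ref{obs:local} already gives time $2^{n/2+o(n)}$. Take as markers $n$ and all odd points, so that each zone has at most one inner point, and try every signature. A zone without inner points is a single gap, and the signature determines whether it is used. Assign every other zone to the group of its inner point. Once the signature is fixed, $c_G$ depends only on the at most $2L$ gaps assigned to $G$. We can thus optimize each group separately by exhaustive search.

\subsection{A faster algorithm}\label{sec:fast}

The baseline keeps all groups apart from each other. Fewer markers suffice to keep one union of groups $A\subseteq[n]$ apart from the rest.

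A marker set $S$ \emph{fits} $A$ if the inner points of each zone lie all in $A$ or all outside $A$. Equivalently, whenever exactly one of the points $i-1,i$ lies in $A$, at least one of them is a marker. Given such $S$ and $A$, call a zone \emph{closed} if all its inner points lie in $A$; this includes zones without inner points. Let $C$ be the union of the closed zones. We write $\cost(H)=\cin(H)+\cout(H)$, where
\[
\cin(H)=w(H\cap C)+\sum_{G\subseteq A}c_G(H),\qquad
\cout(H)=w(H\setminus C)+\sum_{G\cap A=\emptyset}c_G(H).
\]

\begin{lemma}\label{lem:exchange}
Let $S$ fit $A$, and let $H$ and $H'$ have the same signature. If they agree on $C$, then $\cin(H)=\cin(H')$. If they agree outside $C$, then $\cout(H)=\cout(H')$. Consequently, for any $H$ and $H'$ with the same signature, the set $(H\cap C)\cup(H'\setminus C)$ also has that signature, and its cost is $\cin(H)+\cout(H')$.
\end{lemma}

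\begin{proof}
Every zone with an inner point in $A$ is closed, and no zone with an inner point outside $A$ is closed. The first two statements therefore follow from Observation~\ref{obs:local}. The third follows from these, since $C$ is a union of zones.
\end{proof}

We now specify the markers. Let $F$ consist of $n$ and of the points $1,L+1,2L+1,\dots$ in $[n]$, so that $|F|\le n/L+2$. We call the zones of $F$ \emph{blocks}; each has at most $L$ gaps. For a union of groups $A$, define $S(A)$ by scanning $i=1,\dots,n$ with the following rule.
\begin{itemize}
\item Mark $i$ if $i\in F$, or if $i-1$ is unmarked and exactly one of $i-1,i$ lies in $A$.
\end{itemize}
By construction, $S(A)$ fits $A$. Let $\Delta=4\sqrt{nL\ln n}$. Our running time rests on the following lemma.

\begin{lemma}\label{lem:order}
The groups have an order $G_1,\dots,G_m$ such that, for all $0\le t\le m$,
\[
|S(G_1\cup\dots\cup G_t)|\le n/3+|F|+\Delta .
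\]
\end{lemma}

Before proving it, we show that a single group has little influence on the markers, and that a random union of groups needs few markers on average.

\begin{lemma}\label{lem:stable}
Let $A$ be a union of groups and $G$ a group disjoint from $A$. Then:
\begin{enumerate}
\item[(i)] $S(A)$ and $S(A\cup G)$ define the same zones in every block that has no inner point in $G$;
\item[(ii)] the sizes of $S(A)$ and $S(A\cup G)$ differ by at most $|G|$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first inner point of a block is never marked. The later decisions in the block depend only on which of its inner points lie in $A$. This gives (i).

For (ii), we show that for every $A$, the set $S(A)$ is a smallest marker set that contains $F$ and fits $A$. Consider the pairs $\{i-1,i\}$ with $i\in S(A)\setminus F$. In each pair the lower point is unmarked and the upper point is marked, so the pairs are disjoint. Each pair avoids $F$ and has exactly one point in $A$. A marker set that fits $A$ must meet every pair, which proves minimality.

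Now $S(A)\cup G$ fits $A\cup G$, and $S(A\cup G)\cup G$ fits $A$. Minimality gives (ii).
\end{proof}

Points of one group enter $A$ together, so the memberships of nearby points can be strongly dependent. The next proof shows that this dependence only helps.

\begin{lemma}\label{lem:expect}
Let $p\in[0,1]$, and include each group in $A$ independently with probability $p$. Then $\Ex|S(A)|\le n/3+|F|$.
\end{lemma}

\begin{proof}
Let $q=1-p$. Let $X_i$ be the event that $i$ is unmarked and lies in $A$. Let $Y_i$ be the event that $i$ is unmarked and lies outside $A$. Both events are empty for $i\in F$. For $i\notin F$, the marking rule says
\[
X_i=\{i\in A\}\cap\overline{Y_{i-1}},\qquad
Y_i=\{i\notin A\}\cap\overline{X_{i-1}}.
\]
Call an event \emph{increasing} if adding groups to $A$ preserves it, and \emph{decreasing} if removing groups preserves it. By induction on $i$, every $X_i$ is increasing and every $Y_i$ is decreasing.

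In particular, $\overline{Y_{i-1}}$ is increasing, so forcing the group of $i$ into $A$ cannot lower its probability. (This is the simplest case of Harris's inequality~\cite{Har}.) Likewise, forcing the group of $i$ out of $A$ cannot lower the probability of $\overline{X_{i-1}}$. Hence, for $i\notin F$,
\begin{equation}\label{eq:corr}
\Pr[X_i]\ge p\,(1-\Pr[Y_{i-1}]),\qquad
\Pr[Y_i]\ge q\,(1-\Pr[X_{i-1}]).
\end{equation}
Put $x=\sum_{i=1}^n\Pr[X_i]$, $y=\sum_{i=1}^n\Pr[Y_i]$, and $n'=n-|F|$. Summing \eqref{eq:corr} over $i\notin F$ gives
\[
x+py\ge pn',\qquad qx+y\ge qn'.
\]
Multiply the first inequality by $p$ and the second by $q$, and add. Since $p+q^2=p^2+q=1-pq$ and $p^2+q^2=1-2pq$, we get
\[
x+y\ \ge\ \frac{1-2pq}{1-pq}\,n'\ \ge\ \frac23\,n',
\]
where the last step uses $pq\le1/4$. Thus $\Ex|S(A)|=n-x-y\le n/3+|F|$.
\end{proof}

We use McDiarmid's inequality~\cite{McD}. Let $f$ be a real function of independent random variables, such that changing only the $j$-th variable changes $f$ by at most $d_j$. Then $\Pr[f\ge\Ex f+\delta]\le\exp(-2\delta^2/\sum_jd_j^2)$ for all $\delta>0$.

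In our applications, every group receives an independent, uniformly random \emph{key} of $D=\lceil3\log_2n\rceil$ bits. Note that $n^3\le2^D<2n^3$. The probability that some two keys coincide is at most $\binom m2/n^3\le1/(2n)$. Suppose that, for every group $G$, changing its key changes $f$ by at most $2|G|$. Since $\sum_G(2|G|)^2\le4nL$, we then have
\begin{equation}\label{eq:conc}
\Pr[f\ge\Ex f+\Delta]\le n^{-8}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:order}]
Read the keys as integers. For $\theta\in\{0,\dots,2^D\}$, let $A^\theta$ be the union of the groups with key less than $\theta$. Lemma~\ref{lem:expect} with $p=\theta/2^D$ gives $\Ex|S(A^\theta)|\le n/3+|F|$. By Lemma~\ref{lem:stable}(ii), the bound \eqref{eq:conc} applies to $f=|S(A^\theta)|$.

We have $1/(2n)+(2n^3+1)n^{-8}<1$. So for some choice of pairwise distinct keys, $|S(A^\theta)|\le n/3+|F|+\Delta$ holds for all $\theta$. Order the groups by these keys. The union of every prefix of this order is one of the sets $A^\theta$.
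\end{proof}

Fix an order as in Lemma~\ref{lem:order}, and let $A_t=G_1\cup\dots\cup G_t$ and $S_t=S(A_t)$. We write $C_t$, $\cin_t$, and $\cout_t$ for the objects $C$, $\cin$, and $\cout$ defined by $S_t$ and $A_t$.

Algorithm~\ref{alg:dp} stores at most one set of gaps per signature. When a new group is processed, it tries all ways of rewriting the blocks affected by that group. The gaps of a stored set outside $C_t$ merely record its signature.

\begin{algorithm}[ht]
\caption{Dynamic programming over signatures}\label{alg:dp}
\KwIn{A grouped instance.}
\KwOut{A set of gaps of minimum cost.}
Find an order as in Lemma~\ref{lem:order} by trying all orders\;
$T_0\leftarrow$ all subsets of the set formed by the lowest gap of each block\;
\For{$t=1$ \KwTo $m$}{
  $W_t\leftarrow$ the union of the blocks with an inner point in $G_t$\;
  $T'_t\leftarrow\{(H\setminus W_t)\cup U : H\in T_{t-1},\ U\subseteq W_t\}$\;
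  Form $T_t$ by keeping, for each signature with respect to $S_t$ that occurs in $T'_t$, one set of $T'_t$ with that signature and smallest $\cin_t$\;
}
\Return a set of minimum cost in $T_m$\;
\end{algorithm}

\begin{lemma}\label{lem:dp}
Algorithm~\ref{alg:dp} returns a set of gaps of minimum cost.
\end{lemma}

\begin{proof}
Say that two sets of gaps \emph{match at time $t$} if they have the same signature with respect to $S_t$ and agree on $C_t$. We show by induction that some $H\in T_t$ matches some minimum-cost set $H^*$ at time $t$. This suffices, because at time $m$ all zones are closed, and so $H=H^*$.

For $t=0$ we have $S_0=F$, so the zones are the blocks. Take any minimum-cost set $H^*$, and let $H$ consist of the lowest gap of each block that $H^*$ meets. Every closed zone is a single gap, so $H$ matches $H^*$.

Now let $H\in T_{t-1}$ match a minimum-cost set $H^*$ at time $t-1$. Consider
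\[
\widetilde H=(H\setminus W_t)\cup(H^*\cap W_t)\in T'_t .
\]
Each zone of $S_t$ lies in one block. On the blocks in $W_t$, the set $\widetilde H$ agrees with $H^*$. In any other block, the zones at times $t-1$ and $t$ are the same by Lemma~\ref{lem:stable}(i). None of them has an inner point in $G_t$, so the same ones are closed at both times. On these blocks $\widetilde H$ agrees with $H$. Hence $\widetilde H$ matches $H^*$ at time $t$, and Lemma~\ref{lem:exchange} gives $\cin_t(\widetilde H)=\cin_t(H^*)$.

Let $H'\in T_t$ be the set kept for the signature of $\widetilde H$, so that $\cin_t(H')\le\cin_t(H^*)$. By Lemma~\ref{lem:exchange}, the set $H^\circ=(H'\cap C_t)\cup(H^*\setminus C_t)$ matches $H'$ at time $t$, and
\[
\cost(H^\circ)=\cin_t(H')+\cout_t(H^*)\le\cost(H^*).
\]
Thus $H^\circ$ has minimum cost, which completes the induction.
\end{proof}

\paragraph{Analysis of the running time.}
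Trying all orders takes time $m!\,n^{\fO(1)}=n^{\fO(n/L)}$. By Lemma~\ref{lem:order}, each table $T_t$ contains at most $2^{n/3+|F|+\Delta}$ sets. The set $W_t$ consists of at most $L$ blocks, so $|T'_t|\le2^{L^2}|T_{t-1}|$. With the tables stored as search trees indexed by signature, each generated set is handled in polynomial time. Lemma~\ref{lem:groups} contributes another factor $n^{\fO(n/L)}$.

The quantities $|F|$, $\Delta$, $L^2$, and $(n/L)\log n$ are all $\fO(n^{2/3}\log n)$. The total time is therefore $2^{n/3+\fO(n^{2/3}\log n)}$. As $2^{1/3}=1.2599\ldots<1.26$, this proves Theorem~\ref{thm:main}(a).

\subsection{Polynomial space}\label{sec:poly}

To avoid tables, we halve the set of groups recursively. We use the markers of the baseline algorithm, but we activate each one only in those branches of the recursion that need it.

We may assume that $n$ is odd. Otherwise, append to the grouped instance one more point, which forms its own group with cost function $0$, and give the new gap weight $\infty$.

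Assign $D$-bit keys to the groups, and let each point inherit the key of its group. For odd $i$ with $1<i<n$, let $\lambda(i)$ be the longest common prefix of the keys of $i-1$, $i$, and $i+1$. For a binary string $u$ of length at most $D$, define
\begin{align*}
A_u&=\{i\in[n] : \text{the key of $i$ starts with $u$}\},\\
S_u&=\{1,n\}\cup\{i\text{ odd},\ 1<i<n : \lambda(i)\text{ is a proper prefix of }u\}.
\end{align*}
For $|u|<D$ we have $S_u\subseteq S_{u0}=S_{u1}$. All markers are odd, so every zone has an inner point.

Moreover, $S_u$ fits $A_u$. Indeed, suppose that exactly one of two consecutive points lies in $A_u$, and let $i$ be the odd one of the two. If $i\notin\{1,n\}$, then $\lambda(i)$ is a common prefix of a key that starts with $u$ and of a key that does not. It is thus a proper prefix of $u$. In all cases $i\in S_u$.

\begin{lemma}\label{lem:keys}
There are pairwise distinct keys for which $|S_u|\le3n/7+2+\Delta$ for all $u$.
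\end{lemma}

\begin{proof}
It suffices to consider strings $u$ of length $D$. Choose the keys at random, and fix $u$ and an odd $i$ with $1<i<n$. Suppose that $i-1,i,i+1$ belong to exactly $r$ different groups. For $j<D$, the string $\lambda(i)$ equals the length-$j$ prefix of $u$ exactly when all $r$ keys start with this prefix and their next bits are not all equal. Hence
\[
\Pr[i\in S_u]=\sum_{j=0}^{D-1}2^{-rj}\,(1-2^{1-r})\le\frac{1-2^{1-r}}{1-2^{-r}} .
\]
For $r=1,2,3$ this bound is $0$, $2/3$, and $6/7$, respectively. There are fewer than $n/2$ choices of $i$, so $\Ex|S_u|\le3n/7+2$.

Each point belongs to at most two of the triples $\{i-1,i,i+1\}$ with $i$ odd. Changing the key of $G$ therefore changes $|S_u|$ by at most $2|G|$, and \eqref{eq:conc} applies. The probability that two keys coincide or that some $u$ violates the bound is at most $1/(2n)+2n^3\cdot n^{-8}<1$.
\end{proof}

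Fix such keys, and write $C_u$ and $\cin_u$ for the objects $C$ and $\cin$ defined by $S_u$ and $A_u$. For a signature $\sigma$ with respect to $S_u$, let $\val(u,\sigma)$ be the minimum of $\cin_u(H)$ over all $H$ with signature $\sigma$. For the empty string $u$ there are just two signatures, and $\cin_u=\cost$. The smaller of the two values is thus the optimum of the grouped instance.

A signature $\tau$ with respect to $S_{u0}=S_{u1}$ \emph{induces} a signature with respect to $S_u$, consisting of the zones that contain a zone of $\tau$.

\begin{lemma}\label{lem:rec}
For $|u|<D$,
\[
\val(u,\sigma)=\min_{\tau\text{ inducing }\sigma}\bigl(\val(u0,\tau)+\val(u1,\tau)\bigr).
\]
A set attaining the left side can be built in polynomial time from sets attaining the right side.
\end{lemma}

\begin{proof}
Let $Z$ be a zone of $S_{u0}$. It has inner points, and these are also inner points of the zone of $S_u$ that contains $Z$. So $Z\subseteq C_u$ if and only if its inner points lie in $A_u$. In that case they lie all in $A_{u0}$ or all in $A_{u1}$, because $S_{u0}$ fits $A_{u0}$. Hence $C_u$ is the disjoint union of $C_{u0}$ and $C_{u1}$. It follows that $\cin_u=\cin_{u0}+\cin_{u1}$, which proves the inequality ``$\ge$''.

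Conversely, let $\tau$ induce $\sigma$, and let $H^0$ and $H^1$ attain $\val(u0,\tau)$ and $\val(u1,\tau)$. The set $H=(H^0\cap C_{u0})\cup(H^1\setminus C_{u0})$ has signature $\tau$ with respect to $S_{u0}$, and thus signature $\sigma$ with respect to $S_u$. It agrees with $H^0$ on $C_{u0}$ and with $H^1$ on $C_{u1}$. Lemma~\ref{lem:exchange} gives $\cin_u(H)=\val(u0,\tau)+\val(u1,\tau)$.
\end{proof}

It remains to treat $|u|=D$. Then $A_u$ is empty or a single group. A zone with $k\ge1$ inner points has $k+1\le2k$ gaps, so $|C_u|\le2L$. By Lemma~\ref{lem:exchange}, we may fix $H$ outside $C_u$ by taking the lowest gap of each non-closed zone in $\sigma$. We then find $\val(u,\sigma)$, and a set attaining it, by trying all subsets of $C_u$ that are consistent with $\sigma$.

\paragraph{Analysis of the running time.}
There are $\fO(n^3)$ strings $u$, so a choice of keys can be tested in polynomial time. We find keys as in Lemma~\ref{lem:keys} by trying all $2^{Dm}=n^{\fO(n/L)}$ choices. We then evaluate the recurrence of Lemma~\ref{lem:rec} depth-first, and each call remembers only its best set so far. The depth is $D$, so the space is polynomial.

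The arguments of a call determine the arguments of its parent. Hence each pair $(u,\sigma)$ is evaluated only once, and there are at most $n^{\fO(1)}2^{3n/7+\Delta}$ calls. A call with $|u|=D$ takes time $4^Ln^{\fO(1)}$, and any other call takes polynomial time per child. Together with Lemma~\ref{lem:groups}, this gives total time $2^{3n/7+\fO(n^{2/3}\log n)}$. As $2^{3/7}=1.3459\ldots<1.346$, this proves Theorem~\ref{thm:main}(b).

\subsection{Lower bound}

Under ETH, the size of a minimum vertex cover of a graph with $N$ vertices and $M$ edges cannot be computed in time $2^{o(N+M)}$~\cite{IPZ}. The following lemma therefore proves Theorem~\ref{thm:eth} for optimal discretization.

\begin{lemma}\label{lem:eth}
Given a graph with $N$ vertices and $M$ edges, let $K=N+M+4$. In polynomial time one can construct $4(K-1)+6M$ red and blue points whose optimal discretization has $2(K-1)+M+\kappa$ lines, where $\kappa$ is the minimum size of a vertex cover. Some optimal solution puts all points into different cells.
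\end{lemma}

\begin{proof}
Number the edges $1,\dots,M$ and the vertices $M+4,\dots,K-1$. We create the following pairs of points. In each pair, the first point is red and the second is blue.
\begin{enumerate}
\item For $i\in[K-1]$, the pair $(2i+1,2i)$, $(2i+2,2i)$.
\item For $i\in[K-1]$, the pair $(2i',2i+1)$, $(2i',2i+2)$, where $i'\in[K]$ and $i'\equiv i+3\pmod K$.
\item For each edge $j$, with endpoints $u<v$, three pairs:
\begin{itemize}
\item the \emph{$u$-pair} $(2u,2j)$, $(2u+1,2j+\frac12)$;
\item the \emph{$v$-pair} $(2v,2j+\frac12)$, $(2v+1,2j+1)$;
\item the \emph{edge pair} $(2K,2j)$, $(2K,2j+1)$.
\end{itemize}
\end{enumerate}
Every point lies in a box $[2a,2a+1]\times[2b,2b+1]$ with $a,b\in[K]$. The residues of $a-b$ modulo $K$ are $0$ and $1$ for the two points of a pair of the first kind, and $3$ and $2$ for the second kind. For the third kind they lie in $\{4,\dots,K-1\}$. Consequently, each nonempty box contains either a single point or exactly one pair of the third kind.

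Let $Q$ be a vertex cover of size $\kappa$. Take the lines $x=2i+\frac32$ and $y=2i+\frac32$ for $i\in[K-1]$, which put the boxes into different cells. Add the line $x=2u+\frac12$ for each $u\in Q$. For an edge $j$ with endpoints $u<v$, add $y=2j+\frac34$ if $u\in Q$; this line separates the $v$-pair and the edge pair. Otherwise $v\in Q$, and we add $y=2j+\frac14$, which separates the $u$-pair and the edge pair. These $2(K-1)+M+\kappa$ lines separate all points from each other.

Conversely, consider any solution. The pairs of the first two kinds force a vertical and a horizontal line with coordinate in $(2i+1,2i+2)$, for each $i\in[K-1]$. Each edge pair forces a horizontal line with coordinate in $(2j,2j+1)$. Let $Q$ be the set of vertices $u$ such that some vertical line has its coordinate in $(2u,2u+1)$. If edge $j$ has no endpoint in $Q$, then both $(2j,2j+\frac12)$ and $(2j+\frac12,2j+1)$ contain the coordinate of a horizontal line.

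If there are $e$ such edges, the solution thus has at least $2(K-1)+M+|Q|+e$ lines. Adding one endpoint of each of these edges to $Q$ gives a vertex cover, so $|Q|+e\ge\kappa$.
\end{proof}

\paragraph{Note on general position.}
Both algorithms allow shared coordinates. Equal $y$-coordinates give gaps of infinite weight, and equal $x$-coordinates are handled by the functions $c_G$. The construction in Lemma~\ref{lem:eth} relies on shared coordinates, and we make no lower bound claim for inputs in general position.

\section{Algorithm for point separation}

Suppose now that the points have arbitrary colors, and that each cell may contain only one color. Point separation is the case in which all $n$ colors differ.

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Colors enter the algorithms only through Lemma~\ref{lem:groups}. Its proof uses one property of them: a sequence of points whose ends have different colors contains two consecutive points of different colors. This holds for any number of colors. Sections~\ref{sec:fast} and~\ref{sec:poly} solve arbitrary grouped instances, so their time and space bounds carry over.
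\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eth} for point separation]
Forget the colors in the instance of Lemma~\ref{lem:eth}. Any set of lines that separates all points is also a red--blue solution, and by the lemma some optimal red--blue solution separates all points. The two problems therefore have the same optimum on this instance, and the same reduction applies.
\end{proof}

\section{Conclusions}

Under ETH, both problems have complexity $2^{\Theta(n)}$, and the remaining question is the constant in the exponent. The inequalities \eqref{eq:corr} are equalities when the points of a block lie in different groups, so going below $n/3$ seems to need more than a sharper analysis of the random order. Our dynamic program allows every signature, although a greedily placed set of lines need not be able to realize all of them. Exploiting this, possibly together with the bounds of~\cite{KT} on the number of lines, is a natural next step.

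It would also be interesting to reach $2^{n/3+o(n)}$ in polynomial space. Our approach does not address the structural question of Kozma and Tan about the gap between $0.3n$ and $0.4n$.

\paragraph{Disclosure about use of AI.}
This paper was written by an AI system. The proofs have not been machine-checked.

\end{document}
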